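# Streaming Lower and Upper Bounds for the Distribution of Large Graphlets

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-graphlet distribution of an $n$-vertex graph lists the relative frequencies of its connected induced $k$-vertex subgraphs. Bressan, Chan, Kuang and Sozio (2026) approximate it in the streaming model with $\tilde O(n^{1+c})$ memory and a sampling cost of $k^{O(k)}$. The known lower bound is linear in $n$ and does not grow with $k$, so it leaves open whether a polynomial dependence on $k$ is possible.

We show unconditionally that it is not. For an absolute constant $C$ and $C\log n\le k\le\sqrt n$, every $p$-pass algorithm needs $\Omega(n^{2-C\log n/k}/(pk^2))$ bits. For $k\ge\log n$ we also give a two-pass algorithm that uses $O(kn^{2-\log n/(Ck)})$ bits and $n^{O(k)}$ time. Hence, for $C\log n\le k=o(\log^2n/\log\log n)$, the optimal memory is $n^{2-\Theta(\log n/k)}$ with any number of passes from two to polylogarithmic. For every fixed $c\in(0,1)$, the graphlet size at which $\tilde O(n^{1+c})$ memory and polylogarithmically many passes cease to suffice is $\Theta(\log n)$.

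## 1 Introduction

A *$k$-graphlet* of a graph $G$ is a set of $k$ vertices inducing a connected subgraph. The *$k$-graphlet distribution* gives, for each isomorphism class, the fraction of graphlets in that class. We ask how large $k$ can be if this distribution must be approximated from a few passes over the edges of $G$.

Bourreau et al. [5] brought graphlet sampling to the streaming model, and Bressan, Chan, Kuang and Sozio [7] improved their algorithm. The improved version has a preprocessing phase with $O(1/c)$ passes and $\tilde O(n^{1+c})$ memory. It then draws $k^{O(k)}$ samples to reach any constant $L_\infty$ error. For fixed $k$ the memory is close to optimal, since by [5] no algorithm with $O(1)$ passes can use $o(n)$ memory.

When $k$ grows, the two bounds separate. Beyond $k=\Theta(\log n/\log\log n)$, the guarantee of [7] is no better than storing the graph, while the lower bound remains linear. Computational hardness does not explain this gap, because the resources here are passes and memory. An algorithm could conceivably collect $n\cdot\mathrm{poly}(k,\log n)$ bits and then examine all $k$-subsets offline.

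### 1.1 Contributions

We rule out such an algorithm and determine how much of the graph can be discarded. Below, $C$ is an absolute constant; $C=15000$ works, and we have not tried to optimize it.

**Theorem 1.1.** *Let $C\log n\le k\le\sqrt n$. Suppose that an algorithm with $p$ passes and $M$ bits of memory performs one of the following tasks on $n$-vertex graphs:*

* *(a) approximating the $k$-graphlet distribution within $L_\infty$ distance $1/3$, with probability $2/3$;*
* *(b) approximating the number of $k$-graphlets within a factor $2$, with probability $2/3$;*
* *(c) sampling a $k$-graphlet within total variation distance $1/4$ of uniform.*

*Then $pM=\Omega\big(n^{2-C\log n/k}/k^2\big)$.*

The bound is not caused by the length of the output. In (a), it holds even if only the frequency of the star is requested.

Our second result shows that an exponent of the form $2-\Theta(\log n/k)$ is the right one for (a) and (b).

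**Theorem 1.2.** *For $k\ge\log n$ there is a two-pass algorithm that uses $O\big(kn^{2-\log n/(Ck)}\big)$ bits and $n^{O(k)}$ time. With probability $1-o(1)$, it returns the $k$-graphlet distribution within $L_\infty$ distance $n^{-1/3}$, and the number of $k$-graphlets within a factor $1\pm n^{-1/3}$.*

Thus, for $C\log n\le k=o(\log^2n/\log\log n)$, the memory needed for the distribution is
$$n^{2-\Theta(\log n/k)},$$
whether two passes or polylogarithmically many are allowed. The second pass is necessary, since one pass requires $\Omega(n^2/k^2)$ bits (Theorem 3.2). For polylogarithmic $k\ge\log^2n/\log\log n$, Theorem 1.1 gives $pM=\tilde\Omega(n^2)$.

We complete the picture with a bound for smaller graphlets.

**Theorem 1.3.** *For $k\ge3$ and $\alpha\in(0,1)$, the $k$-graphlet distribution can be approximated within $L_\infty$ distance $\alpha$, with probability $0.9$, using $k+1$ passes and $2^{O(k)}\alpha^{-O(1)}n\log^3n$ bits.*

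These results say how far the dependence on $k$ in [7] can be improved. Fix $c\in(0,1)$, a constant error $\alpha\le1/3$, and $\tilde O(n^{1+c})$ memory. Then $k+1$ passes suffice for $k$ up to a small constant times $c\log n$. At $k=\lceil 2C\log n/(1-c)\rceil$, every algorithm needs $n^{(1-c)/2-o(1)}$ passes. In particular, the factor $k^{O(k)}$ in [7] cannot be replaced by $2^{o(k)}$.

**Techniques.** For the lower bound, we attach many leaves to a graph so that a typical graphlet must dominate almost all of them. Domination can enforce equalities between distant vertices, and these equalities encode set disjointness. The difficulty is that a graphlet may cheat by spending extra vertices, and it has many ways to do so. We make it cheat in $\Omega(k/\log n)$ separate places, so that the costs multiply.

The algorithm exploits the same quantity. Roughly, only $O(k/\log n)$ vertices of a typical graphlet are hard to find by random sampling. We sample the others and use a spanner to guess the edges among these few. The second pass checks the guesses.

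### 1.2 Related Work

The closest works are [5, 7], which build on Bressan's sampler [6]. Color coding [8] uses tables of size $2^{O(k)}n$, but also pays $k^{O(k)}$ per sample. We know of no earlier superlinear streaming lower bound for the distribution at constant error. Nor do we know of an earlier algorithm with few passes and $n^{2-\Omega(1)}$ memory when $k$ is an arbitrary constant multiple of $\log n$.

Quadratic lower bounds are known for detecting a prescribed pattern, such as a triangle [2]; see Shih et al. [16] for recent dichotomies. These concern patterns that may be extremely rare, which an additive approximation is free to ignore. Read-McFarland and Štefankovič [15] proved that sampling connected subgraphs of a given size is computationally hard. Our reduction is similar in spirit, but it must hide nearly $n^2$ bits while $k$ is only logarithmic. Its equality test, which covers a universe by complementary halves, is borrowed from the set cover reduction of Lund and Yannakakis [14].

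On the algorithmic side, our sketch is a variant of the greedy spanner [1]. Our estimator adds signed corrections to a Horvitz–Thompson weight; Klusowski and Wu [12] studied corrections of this kind for small motifs under neighborhood sampling. Lemma 4.1 is the classical percolation bound for lattice animals [11]. Percolation was used to sample connected subgraphs in [3, 4].

### 1.3 Organization

Section 2 fixes the model. Section 3 proves the lower bounds, starting with one pass. Section 4 proves the upper bounds, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Notation and Computational Model

The input is a simple graph $G=(V,E)$ with $V=[n]$ and maximum degree $\Delta$. Logarithms are binary, $k\ge3$, and $n$ is sufficiently large. A vertex set is *connected* if it induces a connected graph. Its *boundary* $\partial S$ consists of the vertices outside $S$ with a neighbor in $S$.

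Let $l_i$ be the number of $k$-graphlets in isomorphism class $i\ge1$. We assume $L=\sum_il_i\ge1$, and put $\mu_i=l_i/L$. The frequency of the star $K_{1,k-1}$ is denoted by $\mu_\star$.

For a graphlet $S$, let $\chi(S)$ be the $0/1$ vector with ones in coordinate $0$ and in the coordinate of the class of $S$. For a disconnected $k$-set, let $\chi(S)=0$. Thus
$$\ell:=\sum_S\chi(S)=(L,l_1,l_2,\dots),\qquad \|\chi(S)\|\le\sqrt2,$$
where $\|\cdot\|$ is the Euclidean norm.

Each pass presents the edges in an arbitrary order. Memory is measured in bits, and time is unrestricted. An estimate of the distribution is a real vector, whose nonzero entries are written to a write-only output.

We often use the following relations, for $1\le j\le N$ and $N'\le N$:
$$\binom{N'}{j}\le\Big(\frac{N'}N\Big)^j\binom Nj,\qquad \binom N{j-1}=\frac{j}{N-j+1}\binom Nj. \tag{1}$$

### 2.2 Communication Lower Bounds

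Both facts concern randomized protocols with error at most $1/3$.

**Fact 2.1 (Index [13]).** *Alice holds $\mathcal A\subseteq[m]$ and Bob holds $e\in[m]$. If Bob decides whether $e\in\mathcal A$ from a single message of Alice, that message has $\Omega(m)$ bits.*

**Fact 2.2 (Disjointness [10]).** *Alice holds $\mathcal A\subseteq[m]$ and Bob holds $\mathcal B\subseteq[m]$. Deciding whether $\mathcal A\cap\mathcal B=\emptyset$ takes $\Omega(m)$ bits, with any number of rounds.*

If the edges are split between the players, they can simulate $p$ passes with $2p-1$ messages of $M$ bits.

## 3 Lower Bounds for Large Graphlets

Both reductions create a gap in the number of graphlets. Call a graph

* *$Y$-large* if it has at least $Y$ graphlets, of which at most $Y/100$ are stars;
* *$Y$-small* if it has at most $Y/10^4$ graphlets.

**Lemma 3.1.** *Let $100\cdot4^k\le Y\le\binom{\lfloor n/4\rfloor}{k-1}$. An algorithm for any task of Theorem 1.1 distinguishes $Y$-large from $Y$-small graphs on at most $3n/4$ vertices, with probability $2/3$ and the same passes and memory.*

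*Proof.* Let $r$ be the largest integer with $\binom r{k-1}\le Y/100$. Then $2k\le r<\lfloor n/4\rfloor$, and so $\binom{r+1}{k-1}\le2\binom r{k-1}$. Hence $K_{1,r}$ has between $Y/200$ and $Y/100$ graphlets, all of them stars.

Add a disjoint copy of $K_{1,r}$ to the input, and pad with isolated vertices. A $Y$-large input gives $\mu_\star\le0.02$ and $L\ge Y$. A $Y$-small input gives $\mu_\star\ge0.98$ and $L\le Y/50$. Each of the three tasks separates these cases. ∎

### 3.1 A Simple Bound for One Pass

This warm-up shows how leaves force a typical graphlet to contain chosen vertices.

**Theorem 3.2.** *For $6\log n\le k\le\sqrt n$, a one-pass algorithm for any task of Theorem 1.1 needs $\Omega(n^2/k^2)$ bits.*

*Proof.* Put $D=\lfloor n/8\rfloor$, $h=\lfloor D/(10^5k)\rfloor$ and $Y=\binom{2D}{k-2}$. This $Y$ is in the range of Lemma 3.1. Alice holds a bipartite graph with $h$ vertices on each side. Bob holds vertices $u,v$ on opposite sides, and attaches $D$ new leaves to each of them.

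If $uv$ is an edge, then $u$, $v$ and any $k-2$ leaves form a graphlet. By (1), the number of stars is at most $n\binom{D+h}{k-1}\le n^2\,0.6^{k-1}Y=o(Y)$. So the graph is $Y$-large.

Suppose $uv$ is not an edge. A graphlet that misses $u$ also misses its leaves, and likewise for $v$. There are at most $2\binom{D+2h}{k}\le2n^2\,0.6^kY=o(Y)$ such graphlets. Every other graphlet contains $i\ge1$ further vertices of Alice, so their number is at most
$$\sum_{i\ge1}(2h)^i\binom{2D}{k-2-i}\le Y\sum_{i\ge1}\Big(\frac{2hk}D\Big)^i\le3\cdot10^{-5}\,Y.$$
So the graph is $Y$-small. Lemma 3.1 and Fact 2.1, with $m=h^2$, give the claim. ∎

### 3.2 From One Pass to Many Passes

A second pass defeats the previous construction, because the first reveals $u$ and $v$. We now use the leaves to test all pairs at once.

**Parameters.** Let $C\log n\le k\le\sqrt n$, and define
$$w=\Big\lfloor\frac{k}{150\log n}\Big\rfloor\ge100,\qquad J=3w,\qquad g=4(J-2),\qquad \lambda_0=2^{-600}n^{-24/w}.$$
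Let $b$ be the largest power of two with $b^4\le\lambda_0n/(16k)$; the right-hand side tends to infinity. Since $2bg\le2n^{3/4}$, there is a multiple $N$ of $2bg$ in $[n/8,n/4]$. Put
$$a_0=J+2g,\qquad Y=\binom N{k-a_0},\qquad z=\frac{2k}N,\qquad \lambda=zb^4,\qquad \eta=e^{-k/(4g)}.$$
These choices give
$$a_0\le27w\le\frac k{5\log n},\qquad \lambda\le\lambda_0,\qquad \eta\le n^{-3}\le z^3. \tag{2}$$
Also $(N/k)^{k/2}\le Y\le\binom N{k-1}$, so $Y$ is in the range of Lemma 3.1.

**The graph.** Alice and Bob hold $\mathcal A,\mathcal B\subseteq[b]^4\times[b]^4$. The graph $G_0$ has *layers* $V_1,\dots,V_J$, each a copy of $[b]^4$. Join $u\in V_i$ to $v\in V_{i+1}$ if

* $i$ is odd and $(u,v)\in\mathcal A$, or
* $i$ is even and $(v,u)\in\mathcal B$.

The rest of the graph does not depend on the inputs. It consists of $g$ disjoint *gadgets*, indexed by $(i,s)\in[J-2]\times[4]$. Gadget $(i,s)$ compares the $s$-th digits in layers $i$ and $i+2$. It contains $N/g$ *leaves*, and a *left selector* and a *right selector* for each label $x\in[b]$.

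Assign distinct nonzero vectors $\bar x\in\mathbb F_2^{\log(2b)}$ to the labels. Assign each vector of $\mathbb F_2^{\log(2b)}$ to equally many leaves of the gadget. Then:

* left selector $x$ is adjacent to all $u\in V_i$ with $u_s=x$, and to the leaves whose vector is orthogonal to $\bar x$;
* right selector $x$ is adjacent to all $u\in V_{i+2}$ with $u_s=x$, and to the other leaves of the gadget.

The two selectors with the same label cover complementary halves of the leaves. Any other set of at most two selectors covers at most $3/4$ of them, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent.

In total, $G_0$ has $Jb^4+2bg+N\le n/2$ vertices.

**Lemma 3.3.** *If $\mathcal A\cap\mathcal B\ne\emptyset$, then $G_0$ is $Y$-large.*

*Proof.* Let $(u,v)\in\mathcal A\cap\mathcal B$. Take $u$ in every odd layer and $v$ in every even layer. These vertices form a path. In gadget $(i,s)$, take both selectors labelled by the $s$-th digit of the vertex chosen in $V_i$. We obtain a connected set of $a_0$ vertices that dominates all $N$ leaves. It extends to at least $Y$ graphlets.

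Layer vertices, selectors and leaves have degree at most $2b^4+8$, $N/(2g)+b^3$ and $b$, respectively. All three are at most $N/16$. By (1) and (2), the number of stars is at most
$$n\,16^{1-k}\binom N{k-1}\le n\,16^{1-k}N^{a_0}Y\le n\,16^{1-k}\,2^kY\le Y/100.\qquad∎$$

For the disjoint case we classify graphlets by their non-leaf vertices. The *skeleton* of a graphlet $S$ is the set $A$ of its layer vertices and selectors. A gadget is *tight* if $A$ contains exactly two of its selectors and they have the same label.

In a tight gadget $(i,s)$, the two selectors share no leaf. This has two consequences.

* **(T1)** No path of $G_0[S]$ whose interior lies in the gadget joins $V_i$ to $V_{i+2}$.
* **(T2)** Since $S$ is connected, each of the two selectors has a layer neighbor in $S$. So their label equals $u_s=v_s$ for some $u\in A\cap V_i$ and $v\in A\cap V_{i+2}$.

The *profile* of $A$ consists of the numbers $n_i=|A\cap V_i|$ and the set $F$ of non-tight gadgets. Write
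$$X=\sum_i\max(n_i-1,0),\qquad Z=|\{i:n_i=0\}|.$$

**Lemma 3.4.** *If $\mathcal A\cap\mathcal B=\emptyset$, then the profile of every graphlet satisfies*
$$X-Z+|F|\ge \frac X2+\frac w6.$$

*Proof.* For $i=1,4,\dots,J-2$, form a *window* from the layers $i,i+1,i+2$ and the gadgets with first index in $\{i-1,i,i+1\}$. These $w$ windows are disjoint.

Suppose that in some window all gadgets are tight and the three layers contain exactly one vertex of $A$ each, say $u,v,u'$. By (T2) for the four gadgets $(i,s)$, the strings $u$ and $u'$ are equal. Now let $j\in\{i,i+1\}$. The gadgets joining a layer $\le j$ to a layer $>j$ have first index $j-1$ or $j$, so they are tight. By (T1), the graphlet must contain an edge between $V_j$ and $V_{j+1}$. Hence $uv$ and $vu'$ are both edges. Depending on the parity of $i$, either $(u,v)$ or $(v,u)$ lies in $\mathcal A\cap\mathcal B$, a contradiction.

Every window therefore contributes to $X$, $Z$ or $|F|$, and so $X+Z+|F|\ge w$.

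Each layer touches at least four gadgets, and each gadget touches two layers. By (T2), a gadget touching a layer with $n_i=0$ is not tight. Hence $|F|\ge2Z$, which gives
$$X-Z+|F|\ge X+\frac{Z+|F|}3\ge\max\Big(X,\frac w3\Big)\ge\frac X2+\frac w6.\qquad∎$$

**Lemma 3.5.** *If $\mathcal A\cap\mathcal B=\emptyset$, then $G_0$ has at most $Y/n^2$ graphlets.*

*Proof.* We sum over the leaves, the selectors, the layer vertices and the profiles, in this order.

**Leaves.** Call a gadget *deficient* if it is not tight and has at most two selectors in $A$. Let $A$ have $a$ vertices and $d$ deficient gadgets. Every leaf of a graphlet has a neighbor in its skeleton, and $A$ dominates at most $(1-\frac d{4g})N$ leaves. By (1), the number of graphlets with skeleton $A$ is at most
$$\Big(1-\frac d{4g}\Big)^{k-a}\binom N{k-a}\le\eta^d\Big(\frac43\Big)^a\Big(\frac k{N-k}\Big)^a\binom Nk\le z^a\eta^d\binom Nk.$$
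Call $z^a\eta^d$ the *weight* of $A$. It is a product of one factor $z$ per layer vertex and one factor per gadget. Since $a_0\le k/2$, (1) also gives
$$Y\ge(z/4)^{a_0}\binom Nk. \tag{3}$$

**Selectors.** Fix a profile and the layer vertices. For a non-tight gadget, the sum of its factor over all choices of selectors is at most
$$\eta\sum_{r\le2}\frac{(2bz)^r}{r!}+\sum_{r\ge3}\frac{(2bz)^r}{r!}\le2z^3+3b^3z^3\le z^2\cdot\frac{5\lambda}b.$$
For a tight gadget $(i,s)$, (T2) bounds the sum by $z^2$ times the number of pairs $(u,v)\in(A\cap V_i)\times(A\cap V_{i+2})$ with $u_s=v_s$.

**Layer vertices.** We overcount by replacing $A\cap V_i$ with an ordered list of $n_i$ arbitrary strings. This gives $4\sum_in_i$ digit variables, each ranging over $[b]$.

Expand the product over tight gadgets by choosing one pair of list positions for each of them. Every layer touches at most eight gadgets, so the number of choices is
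$$\prod_{(i,s)\notin F}n_in_{i+2}\le2^{8X}.$$
Each choice imposes $g-|F|$ equalities between digit variables. For each $s$ and $i$, at most one equality joins an $s$-th digit in layer $i$ to one in layer $i+2$. The equalities thus form a forest, and they have exactly $b^{4\sum_in_i-(g-|F|)}$ solutions.

The total weight of the skeletons with the given profile is therefore at most
$$z^{\sum_in_i}\cdot z^{2g}\Big(\frac{5\lambda}b\Big)^{|F|}\cdot2^{8X}\,b^{4\sum_in_i-g+|F|}
= z^{a_0}\,b^8\,5^{|F|}\,2^{8X}\,\lambda^{X-Z+|F|}.$$
The equality uses $\sum_in_i=J+X-Z$ and $4J-g=8$.

**Profiles.** By Lemma 3.4 and $\lambda\le2^{-18}$, every profile that occurs has total weight at most $z^{a_0}b^8\,5^g\,2^{-X}\lambda^{w/6}$. There are $2^g$ sets $F$. The sum of $2^{-X}$ over all $(n_1,\dots,n_J)$ is $(1+1+\frac12+\frac14+\cdots)^J=3^J$. By (3), the number of graphlets is at most
$$Y\cdot4^{a_0}10^g3^J\cdot b^8\cdot\lambda^{w/6}\le Y\cdot2^{100w}\cdot n^2\cdot2^{-100w}n^{-4}=Y/n^2,$$
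where we used (2) and $g\le12w$. ∎

*Proof of Theorem 1.1.* By Lemmas 3.1, 3.3 and 3.5, the algorithm solves disjointness on a universe of size $b^8$ with $O(pM)$ bits. The choice of $b$ gives
$$b^8\ge\Big(\frac{\lambda_0n}{256k}\Big)^2=\Omega\Big(\frac{n^{2-48/w}}{k^2}\Big).$$
Since $w\ge k/(300\log n)$, we have $48/w\le C\log n/k$. Fact 2.2 completes the proof. ∎

## 4 Approximating the Distribution of Large Graphlets

### 4.1 The Boundary of a Typical Graphlet

Both algorithms rely on two lemmas. The first bounds the number of connected sets with small boundary. The second says that almost all graphlets have small boundary.

**Lemma 4.1.** *Let $T\subseteq V$ be nonempty, $j\ge|T|$ and $x\ge1$. At most $e^k(2x)^{j-|T|}$ connected $j$-sets $S\supseteq T$ satisfy $|\partial S|\le kx$.*

*Proof.* Declare the vertices of $T$ open, and open every other vertex independently with probability $1/(1+x)$. A set $S$ as in the statement is a component of the open subgraph with probability at least
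$$(1+x)^{-(j-|T|)}(1+1/x)^{-kx}\ge(2x)^{-(j-|T|)}e^{-k}.$$
These events are disjoint, because all the sets contain $T$. ∎

**Lemma 4.2.** *For every $\beta\in(0,1)$ there is a real $x$ with $\max(1,\Delta/k)\le x\le n$ such that $x^{k-1}\le2^{31k}\beta^{-5}L$, and at most $\beta L$ graphlets have $|\partial S|>kx$.*

*Proof.* Define $\rho\ge1$ so that $\rho^{k-1}$ is the largest number of graphlets containing one vertex. If $\Delta\ge k$, then $\rho^{k-1}\ge\binom\Delta{k-1}$. So $\rho\ge\Delta/k$ in all cases. Put $\gamma=2^{30}\beta^{-5/k}$ and $x=\min(2\gamma\rho,n)$. Only the last assertion needs proof, and it is trivial if $x=n$.

We use one observation twice. For $y\ge1$, a connected $(k-t)$-set with at least $ky$ boundary vertices extends to at least $\binom{\lceil ky\rceil}t\ge y^t$ graphlets, while each graphlet has only $2^k$ subsets.

**Smaller connected sets.** Fix a vertex $v$ and $0\le t\le k-1$, and consider the connected $(t+1)$-sets containing $v$. By Lemma 4.1, at most $e^k(2\rho)^t$ of them have at most $k\rho$ boundary vertices. By the observation, at most $2^k\rho^{k-1}/\rho^{k-1-t}$ have more. Altogether there are at most $8^k\rho^t$.

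**Splitting a graphlet.** Let $|\partial S|>2\gamma k\rho$. Take a spanning tree of $S$ and group the branches at a centroid. This gives two subtrees that share exactly one vertex, cover $S$, and have at least $(k-1)/3\ge k/5$ edges each. One of their vertex sets, $S_1$, has more than $\gamma k\rho$ boundary vertices. The other, $S_2$, has $t+1$ vertices for some $t\ge k/5$, and then $|S_1|=k-t$.

For given $t$, the observation leaves at most $2^kL/(\gamma\rho)^t$ choices for $S_1$. Given $S_1$, there are at most $k\,8^k\rho^t$ choices for $S_2$. Summing over $t$, the number of such graphlets is at most $k^2\,16^k\gamma^{-k/5}L\le\beta L$. ∎

Once $\beta$ and $x$ are fixed, we call a graphlet *narrow* if $|\partial S|\le kx$. The algorithms do not need to know $x$.

### 4.2 Sampling with Signed Weights

Let $k\ge\log n$ and $a=\lceil70k/\log n\rceil+16$. Let $q$ be the smallest power of two with $q\ge n^{-1/(60a)}$. Since $a\le87k/\log n$, it suffices for Theorem 1.2 to use $O(kqn^2)$ bits.

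If $q>1/(54k)$, the adjacency matrix fits in this budget. If $|E|\le qn^2$, the edge list fits, and we try to store it alongside the first pass. In both cases the answer is computed exactly. So we may assume
$$54k\le1/q\le n^{1/960},\qquad \Delta\ge qn. \tag{4}$$

Put each vertex in a set $R$ independently with probability $q$. Let $y_v=\mathbf 1[v\in R]/q$ and $\xi_v=1-y_v$, and write $\xi_T=\prod_{v\in T}\xi_v$.

The Horvitz–Thompson weight of a $k$-set $S$ is $\prod_{v\in S}y_v$. It fails when a few vertices belong to most graphlets, as in Section 3. It is, however, the first term in the expansion of $1=\prod_{v\in S}(y_v+\xi_v)$. We keep more terms:
$$\omega(S)=\sum_{A\subseteq S,\ |A|\le a}\ \xi_A\prod_{v\in S\setminus A}y_v.$$
This weight vanishes unless $|S\setminus R|\le a$. Since $\mathbb E|y_v|=1$ and $\mathbb E|\xi_v|\le2$,
$$\mathbb E|\omega(S)|\le(3k)^a\le n^{1/60}. \tag{5}$$

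**Lemma 4.3.** *The vector $\tilde\ell=\sum_S\omega(S)\chi(S)$ satisfies $\mathbb E\|\tilde\ell-\ell\|=O(n^{-1/2})L$.*

*Proof.* Apply Lemma 4.2 with $\beta=1/n$. By (4), $x\ge q^2n$. By (5), the graphlets that are not narrow contribute $O(n^{1/60}L/n)$ to the expected error.

Let $L_T$ be the number of narrow graphlets containing $T$. For $|T|=j\ge1$, Lemmas 4.1 and 4.2 give
$$L_T\le e^k(2x)^{k-j}\le2^{34k}n^6x^{-j}L.$$
Also $\sum_{|T|=j}L_T\le k^jL$.

Substituting $y_v=1-\xi_v$ in the terms omitted from $\omega(S)$ gives
$$1-\omega(S)=\sum_{T\subseteq S,\ |T|>a}c_{|T|}\,\xi_T,\qquad c_j=\sum_{i=a+1}^j(-1)^{j-i}\binom ji,\qquad |c_j|\le2^j.$$
The $\xi_v$ are independent with mean zero. So the $\xi_T$ are orthogonal, as in Hoeffding's decomposition [9], and $\mathbb E\xi_T^2\le q^{-|T|}$. Therefore
$$\mathbb E\Big\|\sum_{S\text{ narrow}}(1-\omega(S))\chi(S)\Big\|^2\le2\sum_{j>a}\Big(\frac4q\Big)^j\sum_{|T|=j}L_T^2\le2^{34k+1}n^6L^2\sum_{j>a}\Big(\frac{4k}{qx}\Big)^j.$$
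By (4), $4k/(qx)\le1/(q^4n)\le n^{-1/2}$. The last sum is thus at most $n^{-a/2}\le2^{-35k}n^{-8}$, and the whole expression is at most $L^2/n^2$. ∎

### 4.3 The Complete Two-Pass Algorithm

We can afford to store all edges touching $R$. For a set with $\omega(S)\ne0$, only the edges among at most $a$ vertices are then unknown. We replace them by a superset that has a short description.

> **Algorithm 1**
>
> **First pass.**
> 1. Store the adjacency rows of the vertices of $R$, aborting if $|R|>2qn$.
> 2. Let $\theta=q^3n^2$ and start with an empty graph $H$. Add each arriving edge to $H$, unless $H$ already has at least $\theta$ three-edge paths between its endpoints.
>
> **Between the passes.**
>
> 3. Define $G^*$ implicitly. On pairs touching $R$, it agrees with $G$. Any other pair is an edge of $G^*$ if it is an edge of $H$ or is joined by at least $\theta$ three-edge paths in $H$.
> 4. Call a $k$-set $S$ a *candidate* if $|S\setminus R|\le a$ and $S$ is connected in $G^*$. Compute $W=\sum_{S\text{ candidate}}|\omega(S)|$.
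> 5. Draw $n$ independent candidates $S_1,\dots,S_n$, choosing $S$ with probability $|\omega(S)|/W$.
>
> **Second pass.**
>
> 6. Store each $G[S_t]$ and compute $\hat\ell=\frac Wn\sum_t\operatorname{sgn}(\omega(S_t))\,\chi(S_t)$. If $W=0$, set $\hat\ell=0$.
> 7. Return the count $\hat\ell_0$ and the frequencies $\hat\ell_i/\hat\ell_0$, failing if $\hat\ell_0\le0$.

Every edge of $G$ is an edge of $G^*$, so every graphlet of nonzero weight is a candidate. We show that $H$ is small and that the candidates do not carry too much weight.

**Lemma 4.4.** *$H$ has at most $qn^2$ edges.*

*Proof.* Let $d$ be the average degree of $H$. Each inserted edge creates fewer than $\theta$ four-cycles, so $H$ has at most $\theta nd/2$ of them.

The largest adjacency eigenvalue of $H$ is at least $d$, so there are at least $d^4$ closed walks of length four. Each four-cycle accounts for eight of these. At most $2\sum_v\deg_H(v)^2\le2n^2d$ are degenerate. Hence $d^4\le4\theta nd+2n^2d$. By (4) this gives $d^3\le8q^3n^3$, that is, $d\le2qn$. ∎

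**Lemma 4.5.** $\mathbb EW\le n^{1/10}L$.

*Proof.* Call a pair *rich* if $G$ has at least $\theta$ three-edge paths between its vertices. For $f\le k-1$, let $\mathcal P_f$ be the family of $k$-sets spanned by a tree made of $f$ rich pairs and $k-1-f$ edges of $G$. These families depend only on $G$.

Take a spanning tree of a candidate $S$ in $G^*$. Its edges outside $G$ are rich, and they form a forest on $S\setminus R$. So $S\in\mathcal P_f$ for some $f<a$.

To bound $|\mathcal P_f|$, fix a tree for each $S\in\mathcal P_f$. Replace its rich pairs, one at a time, by three-edge paths of $G$ whose inner vertices are new. At most $3k$ vertices are ever in use, and they exclude at most $6kn\le\theta/2$ paths. So there are at least $(\theta/2)^f$ sequences $\sigma$ of $2f$ new vertices for which $S\cup\sigma$ is connected in $G$.

Every connected $(k+2f)$-set contains a graphlet, so there are at most $n^{2f}L$ such sets. Each arises from at most $(3k)^{2f}$ pairs $(S,\sigma)$. Hence
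$$|\mathcal P_f|\le\frac{(3k)^{2f}n^{2f}L}{(\theta/2)^f}=\Big(\frac{18k^2}{q^3}\Big)^fL.$$
Summing over $f<a$, and using (5) and (4),
$$\mathbb EW\le(3k)^a\Big(\frac{18k^2}{q^3}\Big)^aL\le q^{-6a}L\le n^{1/10}L.\qquad∎$$

*Proof of Theorem 1.2.*

**Correctness.** Given the first pass, $\hat\ell$ is the average of $n$ independent vectors with mean $\tilde\ell$ and norm at most $\sqrt2\,W$. Its expected distance from $\tilde\ell$ is therefore at most $W\sqrt{2/n}$. Lemmas 4.3 and 4.5 give $\mathbb E\|\hat\ell-\ell\|=O(n^{-2/5})L$.

By Markov's inequality, with probability $1-o(1)$ every coordinate has error at most $\epsilon L$, where $\epsilon=n^{-1/3}/3$. The count is then within a factor $1\pm\epsilon$, and each frequency has error at most $2\epsilon/(1-\epsilon)\le n^{-1/3}$. By Chebyshev's inequality, Step 1 aborts with probability $o(1)$.

**Memory.** The rows of $R$ take $O(qn^2)$ bits, and $H$ takes $O(qn^2\log n)$ bits by Lemma 4.4. The samples take $O(nk^2)$ bits, which is $o(qn^2)$ by (4). Each $\omega(S)$ is an integer with $O(k\log n)$ bits. Steps 4 and 5 enumerate the $k$-sets one at a time, in total time $n^{O(k)}$, without storing them. The total memory is $O(kqn^2)$. ∎

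### 4.4 Below the Threshold

For small $k$, Lemma 4.2 shows that percolation at a suitable rate finds typical graphlets often enough.

*Proof of Theorem 1.3.* Set
$$\beta=\alpha/6,\quad r=\lceil\log n\rceil+1,\quad K=\lceil2k+\log(1/\beta)\rceil,\quad Q=20r2^K/\beta^2,\quad m=\lceil8Q\,2^{33k}\beta^{-5}\rceil.$$

**Trials.** A trial has a root $v$ and a rate $q\in\{2^{-1},\dots,2^{-r}\}$. Independently, each vertex is *open* with probability $q$, *marked* with probability $q$, and blank otherwise. Let $S$ be the component of $v$ in the subgraph induced by $v$ and the open vertices. If $|S|=k$ and $\partial S$ contains $j\le K$ marked vertices, the trial scores $2^j\chi(S)$. Otherwise it scores zero.

Run $m$ trials for every root and rate, with different trials pairwise independent. Let $s_q$ be the total score at rate $q$. Choose the smallest $q$ with $(s_q)_0\ge2Q$, and return the ratios $(s_q)_i/(s_q)_0$.

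**Correctness.** A graphlet $S$ containing the root contributes $q^{k-1}\pi_q(S)\chi(S)$ to the expected score of a trial, where
$$\pi_q(S)=\Pr\big[\mathrm{Bin}(|\partial S|,2q)\le K\big].$$
Hence $\mathbb Es_q=mkq^{k-1}\sum_S\pi_q(S)\chi(S)$. Let $E_q$ be coordinate $0$ of this vector. Pairwise independence gives $\mathbb E\|s_q-\mathbb Es_q\|^2\le2^{K+1}E_q$. So with probability at least $0.9$,
$$\|s_q-\mathbb Es_q\|\le\beta\sqrt{QE_q}\quad\text{for all }q. \tag{6}$$

Assume (6), and take $x$ from Lemma 4.2. Some rate $q^*$ lies in $(\frac1{4x},\frac1{2x}]$. If $q\le q^*$ and $S$ is narrow, the binomial above has mean at most $k$. Markov's inequality applied to $2^{\mathrm{Bin}}$ then gives $1-\pi_q(S)\le e^k2^{-K}\le\beta$. Consequently
$$\sum_{S\text{ graphlet}}(1-\pi_q(S))\le2\beta L\quad\text{for }q\le q^*. \tag{7}$$

In particular, $E_{q^*}\ge m(4x)^{1-k}L/2\ge4Q$. By (6), the chosen rate $q$ exists and is at most $q^*$. Also $E_q\ge Q$, since otherwise (6) would give $(s_q)_0<2Q$. Thus $\|s_q-\mathbb Es_q\|\le\beta E_q$.

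The returned ratios are therefore within $2\beta/(1-\beta)$ of those of $\mathbb Es_q$. By (7), the latter are within $2\beta$ of the $\mu_i$. The total error is at most $\alpha$.

**Passes and memory.** Index the trials by distinct elements $t$ of a binary field, whose size is the least power of two that is at least $\max(rnm,2^r)$. Store independent uniform field elements $\phi_u,\psi_u$ for each vertex $u$. Read the state of $u$ in trial $t$ from the leading bits of $\phi_ut+\psi_u$. This gives full independence within a trial and pairwise independence between trials.

All trials run breadth-first search in parallel for $k$ passes, and a trial stops if it reaches $k+1$ vertices. One more pass collects $G[S]$ and up to $K+1$ distinct marked boundary vertices. Each of the $rnm$ trials takes $O(k^2+K\log n)$ bits, for a total of $2^{O(k)}\alpha^{-O(1)}n\log^3n$. ∎

## 5 Conclusion

With $\tilde O(n^{1+c})$ memory for fixed $c\in(0,1)$ and polylogarithmically many passes, the graphlet size handled in [7] can be raised from order $\log n/\log\log n$ to order $\log n$. At a sufficiently large constant multiple of $\log n$, polynomially many passes become necessary. From there up to $k=o(\log^2n/\log\log n)$, the optimal memory for polylogarithmically many passes is $n^{2-\Theta(\log n/k)}$, and two passes attain a bound of this form.

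Three questions remain. The constants in our two exponents are far apart, and the bounds are asymptotic rather than practical. Theorem 1.2 estimates frequencies and counts, but its signed weights do not directly give a uniform sampler. Finally, we do not know whether $\tilde O(n)$ memory, rather than $\tilde O(n^{1+c})$, suffices with polylogarithmically many passes up to $k=\Omega(\log n)$.

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[2] Z. Bar-Yossef, R. Kumar, D. Sivakumar. Reductions in streaming algorithms, with an application to counting triangles in graphs. *SODA*, 2002.

[3] K. Baskerville, P. Grassberger, M. Paczuski. Graph animals, subgraph sampling, and motif search in large networks. *Phys. Rev. E* 76, 036107, 2007.

[4] A. Blanca, S. Cannon, W. Perkins. Fast and perfect sampling of subgraphs and polymer systems. *APPROX/RANDOM*, 2022.

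[5] Y. Bourreau, M. Bressan, T-H. H. Chan, Q. Kuang, M. Sozio. Efficient streaming algorithms for graphlet sampling. *NeurIPS*, 2024.

[6] M. Bressan. Efficient and near-optimal algorithms for sampling small connected subgraphs. arXiv:2007.12102; short version in *STOC*, 2021.

[7] M. Bressan, T-H. H. Chan, Q. Kuang, M. Sozio. An efficient streaming algorithm for approximating graphlet distributions. arXiv:2604.25400, 2026.

[8] M. Bressan, F. Chierichetti, R. Kumar, S. Leucci, A. Panconesi. Counting graphlets: space vs time. *WSDM*, 2017.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[10] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

[11] H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[12] J. M. Klusowski, Y. Wu. Counting motifs with graph sampling. *COLT*, 2018.

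[13] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

[14] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

[15] A. Read-McFarland, D. Štefankovič. The hardness of sampling connected subgraphs. *LATIN*, 2020.

[16] Y.-S. Shih, M.-T. Tsai, Y.-C. Tsai, Y.-S. Wu. Space complexity dichotomies for subgraph finding problems in the streaming model. arXiv:2602.08002, 2026.
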